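# Information about past inputs is maximal exactly at the edge of chaos in weakly driven random recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the information that a single neuron of a random echo state network holds about the history of a common Gaussian white input. The activation function is an odd sigmoid such as tanh, and the network size tends to infinity before the running time does. We derive the exact conditional distribution of the neuron given the past inputs and use it to prove two results. First, for every sufficiently small fixed input strength $s$, the population-averaged mutual information between the neuron and all inputs preceding the current one has a unique global maximum as a function of the gain. The maximum lies exactly at the zero of the mean-field Lyapunov exponent. It is a corner of height $\frac23\log(1/s)+O(1)$. Second, for every input strength, the Fisher memory of the limiting distribution is almost surely finite when the exponent is nonzero and infinite when it vanishes. The approximate theory of Haruna and Nakajima had placed the peaks of both whole-history measures inside the ordered regime.

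## I. INTRODUCTION

In reservoir computing, a fixed recurrent network is driven by a signal and only a readout is trained [1,2]. What the readout can compute is limited by the information about earlier inputs that remains in the present state. A basic question is how strong the recurrent coupling should be to make this information largest.

The usual answer is that the network should sit at the edge of chaos. This view is supported by studies of computational performance and information storage [3–6], and it underlies proposals to locate the transition by maximizing Fisher information [7,8]. It has also been challenged by examples in which the optimum lies elsewhere [9].

For large random networks, the question has been studied by mean-field calculations. Toyoizumi and Abbott [10] found that a signal-to-noise ratio diverges at the transition in the limit of vanishing input. A nonzero input moves the transition to a larger gain [11,12], and Schuecker et al. [13] found that the network part of the linear memory capacity then peaks before it. Haruna and Nakajima [14] reached the same conclusion for discrete-time echo state networks (ESNs) with a weak common input. They extended it to the mutual information and the Fisher memory of the whole input history. Their calculation linearizes the dependence of a neuron on the past inputs, and they observed that its independence assumptions fail in part of the ordered regime. Later work has refined the theory of linear readouts [15,16]. We know of no rigorous determination of the optimal gain for the two information measures.

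In this paper, we treat the model of Ref. [14] in the large-network limit without linearization or independence assumptions. Given the past inputs, the activation potential of a neuron is Gaussian, and its variance is controlled by the survival probability of a branching process (Theorem 1). For weak input, the whole-history mutual information is maximal at the edge of chaos and nowhere else (Theorem 2). The two gains coincide exactly at fixed input strength, and not only as that strength tends to zero. For any input strength, the Fisher memory of the limiting distribution is infinite precisely at the edge (Theorem 3).

## II. RESULTS

### A. Echo State Networks

The network has $N$ neurons and evolves by

$$x_i(t+1)=f(a_i(t)),\qquad a_i(t)=\sum_{j=1}^N w_{ij}x_j(t)+u_is_t. \tag{1}$$

The weights $w_{ij}\sim N(0,g^2/N)$, the uniform signs $u_i=\pm1$, and the inputs $s_t\sim N(0,s^2)$ are all independent, and $g,s>0$. The network starts at time $-T$ from independent uniform signs.

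Throughout, $f$ is odd, smooth with bounded derivatives of all orders, and concave on $[0,\infty)$. It satisfies

$$f'>0,\qquad f'(0)=1,\qquad f'''(0)=-2\gamma<0,\qquad f(\infty)=1.$$

Examples are $\tanh a$, with $\gamma=1$, and the function $\mathrm{erf}(\sqrt\pi a/2)$ of Ref. [14], with $\gamma=\pi/4$.

Our main quantity is the population average of the measure defined in Eq. (31) of Ref. [14]:

$$I(g)=\lim_{n\to\infty}\lim_{T\to\infty}\lim_{N\to\infty} I\big(x_i(1);\,s_{-1},\dots,s_{-n}\,\big|\,W,\boldsymbol u\big). \tag{2}$$

The information is computed for fixed weights $W=(w_{ij})$ and $\boldsymbol u=(u_i)$ and then averaged over them. The current input $s_0$ is excluded, so only information that has passed through the network is counted. We write $\boldsymbol s=(s_{-1},s_{-2},\dots)$ for the history.

Expectation is denoted by $\mathbf E$, and $\|\cdot\|_p$ is the $L^p$ norm. Brackets $\langle\cdots\rangle$ denote Gaussian averages at fixed inputs, and $Z$ is a standard Gaussian variable. Positive constants $C$ and $\kappa$ may change from line to line. They depend only on $f$ unless stated otherwise.

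With $a=\sqrt vZ+c$, put

$$V(v,c)=\langle f(a)^2\rangle,\qquad P(v,c)=\langle f'(a)^2\rangle. \tag{3}$$

As $N\to\infty$, the variance across neurons of the recurrent term in Eq. (1) obeys

$$v_{t+1}=g^2V(v_t,s_t). \tag{4}$$

It remains random because all neurons receive the same input. Appendix A shows that, as $T\to\infty$, it converges to a stationary ergodic process $v_t\in(0,g^2]$. This process is a function of the inputs before time $t$, and $\mathbf E|\log v_t|<\infty$. From now on $v_t$ denotes this process.

The mean-field Lyapunov exponent [11,12] is

$$\lambda(g)=\tfrac12\mathbf E\log\chi_t,\qquad \chi_t=g^2P(v_t,s_t). \tag{5}$$

The *edge of chaos* is the condition $\lambda=0$. For $g\le1$ we have $\lambda<0$, where the value $-\infty$ is allowed.

For $g>1$, let $\bar v>0$ solve $\bar v=g^2V(\bar v,0)$. This is the variance of the undriven network. It controls the driven one through (Appendix A)

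$$0\le v_{t+1}-\bar v\le\theta\,(v_t-\bar v)+g^2s_t^2,\qquad 0\le\theta\le1-\kappa\min(\bar v,1), \tag{6}$$

where $\theta$ is deterministic.

We will repeatedly use the following fact. If $U_t$ is real, stationary and ergodic, and the positive or the negative part of $U_1-U_0$ is integrable, then

$$\mathbf E[U_1-U_0]=0. \tag{7}$$

Indeed, $(U_n-U_0)/n$ tends to this mean almost surely and to zero in probability.

### B. Conditional Distribution Given the Whole Past

Consider two trials of the same network with histories $\boldsymbol s$ and $\tilde{\boldsymbol s}$. Tildes mark quantities of the second trial. The covariance of their recurrent terms obeys

$$k_{t+1}=g^2\langle f(a)f(\tilde a)\rangle, \tag{8}$$

where $(a,\tilde a)$ is Gaussian with means $s_t,\tilde s_t$, variances $v_t,\tilde v_t$, and covariance $k_t$. This is a recurrent kernel in the sense of Ref. [17]. We expand it in Hermite polynomials and read the result as a branching process, as was done for feedforward kernels in Refs. [18,19].

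Let $h_j$ be the orthonormal Hermite polynomials, and put

$$\alpha_j(v,c)=\frac{\langle f(\sqrt vZ+c)h_j(Z)\rangle}{\sqrt{V(v,c)}},\qquad \alpha_{j,t}=\alpha_j(v_t,s_t).$$

Then $\sum_j\alpha_j^2=1$. By Mehler's formula, the correlation $\rho_t=k_t/\sqrt{v_t\tilde v_t}$ satisfies

$$\rho_{t+1}=\sum_{j\ge0}\alpha_{j,t}\tilde\alpha_{j,t}\,\rho_t^j. \tag{9}$$

Let $\tau$ be a finite rooted plane tree. For a vertex $x$, let $|x|$ be its depth and $n(x)$ its number of children. Define

$$e_\tau(\boldsymbol s)=\sqrt{v_0}\prod_{x\in\tau}\alpha_{n(x),\,-1-|x|},\qquad k(\boldsymbol s,\tilde{\boldsymbol s})=\sum_\tau e_\tau(\boldsymbol s)e_\tau(\tilde{\boldsymbol s}). \tag{10}$$

Iterating Eq. (9) from $\rho_{-T}=0$ gives, for $k_0$, the part of this sum over trees of height less than $T$.

Now consider the branching process in which an individual of generation $n$ has $j$ children with probability $\alpha_{j,-1-n}^2$. Its family tree equals $\tau$ with probability $e_\tau^2/v_0$. Hence the series in Eq. (10) converges absolutely, and $k(\boldsymbol s,\boldsymbol s)=v_0(1-d_0)$, where $d_0$ is the survival probability. Define $d_t$ by shifting time, and put

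$$D_t=v_td_t,\qquad D=D_0.$$

The survival probabilities satisfy

$$d_{t+1}=\Phi_t(d_t),\qquad \Phi_t(d)=1-\sum_j\alpha_{j,t}^2(1-d)^j. \tag{11}$$

The function $\Phi_t$ is strictly concave because $f$ is not affine. Gaussian integration by parts gives

$$m:=\sum_jj\alpha_j^2=\frac{vP}{V},\qquad \beta:=\frac1m\sum_jj(j-1)\alpha_j^2=\frac{v\langle f''(a)^2\rangle}{P}.$$

A subscript $t$ on such functions means evaluation at $(v_t,s_t)$. Since $m_t=\chi_tv_t/v_{t+1}$, we have $\mathbf E\log m_t=2\lambda$. Moreover,

$$1<\frac{m_td}{\Phi_t(d)}\le1+\beta_td\qquad(0<d\le1). \tag{12}$$

The first inequality is strict concavity. For the second, keep each child independently with probability $d$. The number kept has mean $m_td$ and second moment $m_td(1+\beta_td)$, and it is positive with probability $\Phi_t(d)$. The Cauchy–Schwarz inequality gives the bound.

**Theorem 1.** *Let $g,s>0$. Let $\xi=(\xi_\tau)$ and $Z$ be independent standard Gaussian variables, independent of $\boldsymbol s$, and put*

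$$a=\mu(\boldsymbol s)+\sqrt{s^2+D(\boldsymbol s)}\,Z,\qquad \mu(\boldsymbol s)=\sum_\tau\xi_\tau e_\tau(\boldsymbol s). \tag{13}$$

*The limits in Eq. (2) exist, and $I(g)=I(a;\boldsymbol s\mid\xi)$. Thus, if $H$ is the conditional differential entropy of $a$ given $\xi$,*

$$I(g)=H-\tfrac12\log(2\pi es^2)-\tfrac12\mathbf E\log(1+D/s^2). \tag{14}$$

*Almost surely, $D=0$ if $\lambda\le0$, and $D>0$ if $\lambda>0$.*

The proof is in Appendix B. The variables $\xi$ represent the identity of the neuron, and $D$ is the variability between trials with identical inputs. Since a Gaussian maximizes entropy at given variance, Eq. (14) implies

$$2I(g)\le\log(s^2+\mathbf Ev_0)-\mathbf E\log(s^2+D). \tag{15}$$

### C. Mutual Information

**Theorem 2.** *There is $s_f>0$, depending only on $f$, such that the following holds for $0<s<s_f$. The exponent $\lambda$ has exactly one zero $g_*$. It is negative for $g<g_*$ and positive for $g>g_*$, and*

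$$I(g)<I(g_*)\qquad\text{for every }g>0\text{ with }g\ne g_*.$$

*The maximum is a corner. With $\delta=(g^2-g_*^2)/(g_*^2-1)$,*

$$\kappa|\delta|\le I(g_*)-I(g)\le C|\delta|\quad\text{if }-\tfrac12\le\delta\le0,$$

$$I(g_*)-I(g)\ge\kappa\,\delta\log(1/s)\quad\text{if }0\le\delta\le\tfrac12.$$

*As $s\to0$,*

$$g_*^2=1+(6\gamma)^{1/3}s^{2/3}+O(s^{4/3}),\qquad I(g_*)=\frac23\log\frac1s+\frac16\log\frac{3}{4\gamma^2}+o(1). \tag{16}$$

*Proof.* Introduce the scaled variables

$$\epsilon=s^{2/3},\qquad g^2=1+2\gamma y\epsilon,\qquad y_0=\Big(\frac{3}{4\gamma^2}\Big)^{1/3}.$$

We call $y_1\le y\le y_2$ the *window*. The constants $0<y_1\le y_0/3$ and $y_2\ge2y_0$ depend only on $f$ and are chosen in Appendix F. We take $\epsilon$ sufficiently small.

The proof uses three groups of estimates. First, uniformly in the window, $\bar v=y\epsilon+O(\epsilon^2)$ and (Appendix C)

$$2\lambda=\epsilon^2\Big(\frac43\gamma^2y^2-\frac1y\Big)+O(\epsilon^3),\qquad \frac{d\lambda}{dy}\ge\kappa\epsilon^2, \tag{17}$$

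$$\chi_t\le1+C\epsilon^2,\qquad \mathbf E[\beta_t\mid s_{t-1},s_{t-2},\dots]\le Cv_t^2. \tag{18}$$

Second, for $y<\hat y$ in the window (Appendices D and E),

$$\kappa\le\frac{H(\hat y)-H(y)}{\hat y-y}\le C,\qquad H(y)=\tfrac12\log(2\pi e\bar v)+o(1). \tag{19}$$

Third, uniformly over all gains outside the window (Appendix F),

$$\begin{aligned}&\lambda<0,\quad I\le\log(1/\epsilon)+\tfrac12\log y_1+o(1)&&(y\le y_1),\\&\lambda>0,\quad I\le\tfrac12\log(1/\epsilon)+C&&(y\ge y_2).\end{aligned} \tag{20}$$

By Eqs. (17) and (20), $\lambda$ has a unique zero $y_*=y_0+O(\epsilon)$ and has the stated signs. For $y\le y_*$ we have $D=0$. Equations (14) and (19) then give

$$I(g_*)=\log(1/\epsilon)+\tfrac12\log y_0+o(1),$$

and Eq. (16) follows. They also show that $I$ increases on $[y_1,y_*]$ with difference quotients between $\kappa$ and $C$. By Eq. (20), $I<I(g_*)$ outside the window.

It remains to treat $y_*<y\le y_2$. Here $d_t>0$. Apply Eq. (7) to $\log d_t$, and then use Eqs. (12) and (18):

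$$2\lambda=\mathbf E\log\frac{m_td_t}{\Phi_t(d_t)}\le\mathbf E[\beta_td_t]\le C\,\mathbf E[v_0D]. \tag{21}$$

We need a bound that holds arbitrarily close to $y_*$, where $D$ might be carried by rare input histories. We therefore show that histories with large $v_0$ do not carry it. Since $D_{t+1}\le\chi_tD_t$, Eqs. (6) and (18) give

$$\mathbf E[(v_1-\bar v)D_1]\le(1+C\epsilon^2)\big(\theta\,\mathbf E[(v_0-\bar v)D]+g^2s^2\,\mathbf ED\big).$$

Now $\theta\le1-\kappa\epsilon$ and $s^2=\epsilon^3$, so stationarity yields $\mathbf E[(v_0-\bar v)D]\le C\epsilon^2\mathbf ED$. Consequently,

$$\mathbf E[v_0D]\le C\epsilon\,\mathbf ED,\qquad \mathbf E\big[D\,\mathbf 1\{v_0\le2\bar v\}\big]\ge\tfrac12\mathbf ED.$$

By Eqs. (17) and (21), the first of these gives $\mathbf ED\ge\kappa\epsilon(y-y_*)$. On $\{v_0\le2\bar v\}$ we have $D\le2\bar v$. Concavity of the logarithm therefore gives

$$\mathbf E\log\Big(1+\frac D{s^2}\Big)\ge\frac{\mathbf ED}{4\bar v}\log\Big(1+\frac{2\bar v}{s^2}\Big)\ge\kappa(y-y_*)\log\frac1\epsilon.$$

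Combining this with Eqs. (14) and (19), we obtain

$$I(g)-I(g_*)\le\big(C-\kappa\log(1/\epsilon)\big)(y-y_*).$$

The right-hand side is negative for small $\epsilon$. Since $\delta=y/y_*-1$, the bounds on the corner also follow. ∎

### D. Fisher Memory

Following Refs. [14,20], we sum the diagonal elements of the Fisher information matrix of the past inputs. We evaluate them for the limiting distribution (13), conditioned on the entire history, and average over neurons. The formula for the Fisher information of a Gaussian family gives

$$J(g,\boldsymbol s)=\sum_{n=1}^\infty\left[\frac{\mathbf E_\xi(\partial\mu/\partial s_{-n})^2}{s^2+D}+\frac{(\partial D/\partial s_{-n})^2}{2(s^2+D)^2}\right]. \tag{22}$$

The derivative of $\mu$ is taken in mean square. We do not average over the history.

**Theorem 3.** *Let $g,s>0$. For almost every history, $J<\infty$ if $\lambda(g)\ne0$, and $J=\infty$ if $\lambda(g)=0$. If $\lambda(g_c)=0$, then almost surely $J(g,\boldsymbol s)\to\infty$ as $g\to g_c$.*

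A zero $g_c$ exists for every $s$ (Appendix F).

*Proof.* Constants in this proof may depend on $g$ and $s$. Let $k_t$ and $\mu_t$ be the time shifts of $k$ and $\mu$, and put $q_t=k_t(\boldsymbol s,\boldsymbol s)=v_t-D_t$. Fix $n$, and let a dot denote $\partial/\partial s_{-n}$. Let $A_t$ be the value of $\partial^2k_t/\partial s_{-n}\partial\tilde s_{-n}$ at $\tilde{\boldsymbol s}=\boldsymbol s$.

By Gaussian integration by parts, the right-hand sides of Eqs. (4) and (8) have bounded derivatives of all orders in the means, variances and covariance. Hence these derivatives exist, and $A_t=\mathbf E_\xi\dot\mu_t^2$. At $t=-n+1$, the quantities $\dot v_t$, $\dot q_t$ and $A_t$ are bounded by a constant. From that time on, the chain rule gives

$$\begin{aligned}\dot v_{t+1}&=K_t\dot v_t,\\ \dot q_{t+1}&=L_t\dot q_t+O(|\dot v_t|),\\ A_{t+1}&=L_tA_t+O(\dot v_t^2+\dot q_t^2),\end{aligned} \tag{23}$$

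with the bounded multipliers

$$K_t=g^2\partial_vV(v_t,s_t),\qquad L_t=\Phi_t'(d_t)\,v_{t+1}/v_t.$$

*The case $\lambda\neq0$.* Equation (A2) gives $\mathbf E\log|K_t|<0$. If $\lambda<0$, then $L_t=\chi_t$, so $\mathbf E\log L_t<0$. If $\lambda>0$, strict concavity gives $\Phi_t'(d_t)<d_{t+1}/d_t$, and $\mathbf E\log L_t<0$ follows from Eq. (7).

Replace $|K_t|$ and $L_t$ by their maxima with a small positive constant, so that the logarithmic means are finite and still negative. By the ergodic theorem, there is $\kappa>0$ with the following property. For every $\eta>0$, a product of $j$ consecutive multipliers of either kind within $[-n,-1]$ is at most $C_{\eta,\boldsymbol s}e^{\eta n-\kappa j}$. Solving the three lines of Eq. (23) in turn gives

$$\dot v_0^2+\dot q_0^2+A_0\le C_{\eta,\boldsymbol s}\,n^3e^{(5\eta-\kappa)n}.$$

For small $\eta$ this is summable, so $J<\infty$.

*The case $\lambda=0$.* Now $d_{-n}=0$, so $D_t=0$ for $t\ge-n$ whatever the value of $s_{-n}$. Thus $\mu_{t+1}$ and $gf(\mu_t+s_t)$ have the same second moments as processes indexed by $s_{-n}$. Put

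$$A_t^\perp=\min_{\ell\in\mathbb R}\mathbf E_\xi(\dot\mu_t-\ell\mu_t)^2\le A_t.$$

At the first step,

$$A_{-n+1}^\perp=b_{-n},\qquad b_t:=g^2\min_\ell\big\langle(f'(a)-\ell f(a))^2\big\rangle>0,$$

where $a=\sqrt{v_t}Z+s_t$. For $t>-n$, the variable $\dot\mu_t$ is a multiple of $\mu_t$ plus an independent centered Gaussian of variance $A_t^\perp$. Hence

$$A_{t+1}^\perp=g^2\min_\ell\mathbf E_\xi\big(f'(\mu_t+s_t)\dot\mu_t-\ell f(\mu_t+s_t)\big)^2\ge\chi_tA_t^\perp.$$

It follows that $s^2J\ge S_0$, where

$$S_t=\sum_{n\ge1}b_{t-n}\chi_{t-n+1}\cdots\chi_{t-1},\qquad S_{t+1}=\chi_tS_t+b_t.$$

The event $\{S_0<\infty\}$ is shift invariant, so it has probability zero or one. In the latter case $\log(S_{t+1}/S_t)>\log\chi_t$, and Eq. (7) gives $\lambda<0$, a contradiction. Thus $J=\infty$ almost surely.

*The limit $g\to g_c$.* The variance $v_t$ is continuous in $g$ (Appendix A). The survival probability $d_t$ is a decreasing limit of nonnegative continuous functions of $g$ and vanishes at $g_c$, so it is continuous there. The $n$-th term of Eq. (22) is continuous in $(g,v_{-n},d_{-n})$. Fatou's lemma completes the proof. ∎

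## III. DISCUSSION

The mechanism behind Theorem 2 can be read from Eq. (14). In the ordered regime, the recurrent term is entirely determined by the past inputs, so the variance added by raising the gain is signal. Beyond the edge, part of the variance becomes noise. For weak input, this loss exceeds the continuing gain in entropy by at least a factor of order $\log(1/s)$, starting immediately at the transition.

The linearization of Ref. [14] corresponds to keeping only the unbranched trees in Eq. (10). The contribution of all other trees is then counted as noise, although it too is determined by the input. The difference does not vanish for weak input. In the notation of Ref. [14], Eq. (C2) below gives $r\to1$ and $(1-r)\Sigma^2=(\frac32+o(1))s^2$ at $g=g_*$. Their Eq. (32) therefore tends to $\frac12\log3$ at the edge, whereas the true value grows like $\frac23\log(1/s)$.

Our results do not dispute the earlier findings on linear memory capacity or on measures built from one past input at a time [13,14]. They show that those findings do not extend to the whole history. Theorem 3 also supports the use of Fisher information to detect the edge of chaos in driven systems, although the parameters here are the past inputs rather than the control parameters used in Refs. [7,8]. It can be viewed as a counterpart, at arbitrary input strength, of the divergence found in Ref. [10].

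Three restrictions remain. We take $N\to\infty$ before $T\to\infty$, so we make no claim about the stationary state of a finite network. We do not estimate $s_f$, nor do we claim that the maximum of $I$ stays at the edge for strong input. Finally, $I$ measures the information that is present, whether or not a linear readout can extract it.

## Appendix A: The Variance Process and Derivation of Eq. (6)

Let $\psi\ge0$ be even and nonincreasing in $|a|$. Then $\langle\psi(\sqrt vZ+c)\rangle$ is nonincreasing in $|c|$, as one sees by writing $\psi$ as a mixture of indicators of symmetric intervals. Shifting the Gaussian density and using $\cosh\ge1$ gives a lower bound, so

$$e^{-c^2/2v}\langle\psi(\sqrt vZ)\rangle\le\langle\psi(\sqrt vZ+c)\rangle\le\langle\psi(\sqrt vZ)\rangle. \tag{A1}$$

This applies to $f'$, $f'^2$ and $1-f^2$.

We claim that $\vartheta(v,c):=v\,\partial_v\log V$ satisfies

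$$-\tfrac12\le\vartheta(v,c)\le1-\kappa\min(v+c^2,1). \tag{A2}$$

The lower bound holds because $\sqrt{2\pi v}\,V=\int f(a)^2e^{-(a-c)^2/2v}da$ increases with $v$.

For the upper bound, scaling gives $2v\partial_vV+c\,\partial_cV=2\langle af(a)f'(a)\rangle$, and $c\,\partial_cV\ge0$. For $a\ge0$,

$$f(a)-af'(a)=-\int_0^atf''(t)\,dt\ge\kappa\min(a,1)^3\ge\kappa\min(a^2,1)f(a).$$

The functions $f^2$ and $\min(a^2,1)$ both increase with $|a|$, so they are positively correlated. Hence $\vartheta\le1-\kappa\langle\min(a^2,1)\rangle$. Since $a^2\ge v+c^2$ with probability at least $\Pr(Z\ge1)$, Eq. (A2) follows.

Consequently, the map $\log v_t\mapsto\log v_{t+1}$ has Lipschitz constant at most $\max\{\frac12,1-\kappa\min(s_t^2,1)\}$. These bounds are independent and identically distributed, have mean less than one, and do not depend on $g$. Start from $v_{-T}=g^2$. The first step changes $\log v$ by at most $|\log V(g^2,0)|$. Hence the changes in $\log v_t$ between consecutive values of $T$ are summable, almost surely and in $L^1$, locally uniformly in $g$. The limit has the properties stated in Sec. II A and is continuous in $g$.

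The function $V(\cdot,0)$ is increasing, strictly concave and bounded, with slope one at zero. Indeed, its derivative is $\langle Z^2f'(a)f(a)/a\rangle$ with $a=\sqrt vZ$. For $g>1$, the fixed point $\bar v$ is therefore unique and increases with $g$. Put $\theta=\vartheta(\bar v,0)=g^2\partial_vV(\bar v,0)$.

Since $(f^2)''\le2$, we have $V(v,0)\le V(v,c)\le V(v,0)+c^2$. The first inequality and $g^2\ge\bar v$ give $v_t\ge\bar v$. The second, together with the tangent line to $V(\cdot,0)$ at $\bar v$, gives the upper bound in Eq. (6). Iterating it, we find

$$v_t\le\bar v+g^2\sum_{j\ge0}\theta^js_{t-1-j}^2. \tag{A3}$$

The same argument shows that this right-hand side also bounds the variance process of any smaller gain.

## Appendix B: Proof of Theorem 1

Since $f$ is odd, the substitution $x_i\to u_ix_i$, $w_{ij}\to u_iw_{ij}u_j$ lets us assume $u_i=1$. Since $f$ is injective, we may replace $x_i(1)$ by $a_i(0)=z_i+s_0$, where $z_i=\sum_jw_{ij}x_j(0)$.

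Let $\varphi_w$ denote the centered Gaussian density with variance, or covariance matrix, $w$. Fix $n\ge0$. The conditional density of $a_i(0)$ is

$$p(a)=\mathbf E[\varphi_{s^2}(a-z_i)\mid W,s_{-1},\dots,s_{-n}].$$

Its moments are

$$\mathbf E\,p(a)^r=\mathbf E\prod_{\nu=1}^r\varphi_{s^2}(a-z_i^\nu). \tag{B1}$$

Here the $r$ trials share $W$ and the last $n$ inputs, and they have independent earlier inputs and initial states.

*The limit $N\to\infty$.* We use the following special case of Theorem 5.4 of Ref. [21]. Fix $T$ and the inputs of $r$ trials with independent initial states. Then the average over $i$ of any bounded continuous function of $(z_i^1,\dots,z_i^r)$ converges almost surely to its mean under a centered Gaussian distribution. The covariance of that distribution is given by Eqs. (4) and (8), started from $v_{-T}=g^2$ and $k_{-T}=0$. The neurons are exchangeable, so this gives the limit of Eq. (B1).

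*The limit $T\to\infty$.* The variances converge by Appendix A. Every limit point of the correlations is a solution of Eq. (9) in $[-1,1]$ for all $t<0$. We show that such a solution is unique.

The right-hand side of Eq. (9) is a holomorphic self-map of the open unit disc. It maps the closed disc into the closed disc of radius

$$R_t=\sum_j|\alpha_{j,t}\tilde\alpha_{j,t}|\le1-\tfrac12\big(|\alpha_{0,t}|-|\tilde\alpha_{0,t}|\big)^2.$$

The function $\alpha_0(v,c)$ is continuous and vanishes only at $c=0$. For $t<-n$ the inputs of the two trials are independent, so $R_t<1$ with positive probability. By ergodicity, there is $R<1$ such that $R_t\le R$ for infinitely many $t<-n$.

By the Schwarz–Pick lemma, no step expands hyperbolic distances. Each step with $R_t\le R$ contracts them by a factor $R$ and has an image of bounded hyperbolic diameter. This proves uniqueness. The tree series (10) provides a solution, so the covariances converge to $k(\boldsymbol s^\nu,\boldsymbol s^{\nu'})$.

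The limiting Gaussian vector thus has the distribution of $\big(\mu(\boldsymbol s^\nu)+\sqrt{D(\boldsymbol s^\nu)}Z^\nu\big)_{\nu\le r}$, with independent $Z^\nu$. Since $p(a)\le1/s$, its moments determine its distribution. Hence $p(a)$ converges in distribution to the conditional density of Eq. (13) given $\xi,s_{-1},\dots,s_{-n}$, and $\mathbf E[p\log p]$ converges for each $a$.

To control the tails, use $|p\log p|\le C_sp^{3/4}$ and

$$\int_{|a|>M}\mathbf Ep^{3/4}\,da\le\Big(\int a^2\,\mathbf Ep\,da\Big)^{3/4}\Big(\int_{|a|>M}a^{-6}\,da\Big)^{1/4}.$$

The second moment is at most $s^2+\mathbf E\|W\|_{\rm op}^2$, which is bounded uniformly in $N$ and $T$. The conditional entropies therefore converge for every $n\ge0$, and the mutual information converges to $I(a;s_{-1},\dots,s_{-n}\mid\xi)$. As $n\to\infty$, this increases to $I(a;\boldsymbol s\mid\xi)$.

*The criterion for $D>0$.* This is the extinction criterion for branching processes in random environments [22], and we include the short argument. The event $\{d_0>0\}$ is shift invariant. If it has probability one, Eqs. (7) and (12) give

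$$0=\mathbf E\log(d_1/d_0)<\mathbf E\log m_0=2\lambda.$$

Conversely, let $\lambda>0$. Then $\mathbf E\log^+\beta_t<\infty$, because $\beta_t\le Cg^4/\chi_t$. Equation (12) gives $1/\Phi_t(d)\le(1/d+\beta_t)/m_t$. Iterating from $d=1$ at time $-T$ and letting $T\to\infty$, we obtain

$$\frac1{d_0}\le\sum_{n\ge1}\frac{\beta_{-n}}{m_{-1}\cdots m_{-n}}.$$

The series is finite almost surely by the ergodic theorem. ∎

## Appendix C: Derivation of Eqs. (17) and (18)

In Appendices C–E, all estimates are uniform in the window. We write $O(\epsilon^\infty)$ for a quantity that is $O(\epsilon^j)$ for every $j$.

From $V(v,0)=v-2\gamma v^2+O(v^3)$ and Eq. (A3), for every finite $p$,

$$\bar v=y\epsilon+O(\epsilon^2),\qquad\|v_t-\bar v\|_p\le C_p\epsilon^2,\qquad \Pr(v_t>2\bar v)=O(\epsilon^\infty). \tag{C1}$$

Integration by parts gives $\alpha_j^2=v^j\langle f^{(j)}(a)\rangle^2/(j!\,V)$. At $c=0$ the even coefficients vanish, $\alpha_3^2=\frac23\gamma^2v^2+O(v^3)$, and

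$$\sum_{j\ge5}j\alpha_j^2\le v^5\langle f^{(5)}(a)^2\rangle/V=O(v^4).$$

Thus

$$\alpha_1(v,0)^2=1-\tfrac23\gamma^2v^2+O(v^3),\qquad m(v,0)=1+\tfrac43\gamma^2v^2+O(v^3). \tag{C2}$$

Since $v_t\ge\bar v$, Eq. (A1) yields two deterministic bounds:

$$\begin{aligned}g^2\langle f'(\sqrt{v_t}Z+s_t)\rangle^2&\le\alpha_1(\bar v,0)^2\le1-\kappa\epsilon^2,\\ \chi_t&\le m(\bar v,0)\le1+C\epsilon^2.\end{aligned} \tag{C3}$$

Since $v_t\le g^2\le2$, Eq. (A1) also gives $1/P(v_t,s_t)\le Ce^{s_t^2/2\bar v}$. This bound has a bounded second moment because $s^2/\bar v=O(\epsilon^2)$. Together with $|f''(a)|\le C|a|$, it gives

$$\beta_t\le Cv_t(v_t+s_t^2)e^{s_t^2/2\bar v}.$$

Averaging over $s_t$ completes the proof of Eq. (18).

The functions $V$ and $P$ are even in $c$ and smooth up to $v=0$, with bounded derivatives. Suppose $c^2\le v\le2\bar v$. Then $V(v,c)=V(v,0)+c^2+O(vc^2)$, while $\partial_vV$, $P$ and $\partial_vP$ differ from their values at $c=0$ by $O(c^2)$. The function $m(\cdot,0)$ is smooth up to $v=0$, so its expansion may be differentiated. With $\mathcal R=v^3+c^2+c^4/v^2$, we obtain

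$$\begin{aligned}\vartheta&=1-2\gamma v+O(v^2+c^2/v),\\ \log m&=\tfrac43\gamma^2v^2-c^2/v+O(\mathcal R),\\ v\,\partial_v\log m&=\tfrac83\gamma^2v^2+c^2/v+O(\mathcal R).\end{aligned} \tag{C4}$$

The condition $s_t^2\le v_t\le2\bar v$ fails with probability $O(\epsilon^\infty)$. We always have $|\vartheta_t|\le1$, and the other two left-hand sides are at most $C\epsilon^{-1}e^{s_t^2/2\bar v}$ in absolute value. The exceptional event is therefore negligible. Averaging the second line gives the first part of Eq. (17).

The contraction $|\vartheta_t|\le1-\kappa\epsilon$ is uniform, so $v_t$ is continuously differentiable in $y$. The derivative $\nu_t=\partial_y\log v_t$ is bounded by $C$ and satisfies $\nu_{t+1}=\vartheta_t\nu_t+2\gamma\epsilon/g^2$. Equivalently,

$$\nu_{t+1}-\frac1y=\vartheta_t\Big(\nu_t-\frac1y\Big)+\Big(\frac{\vartheta_t-1}y+\frac{2\gamma\epsilon}{g^2}\Big).$$

The last bracket is $O(\epsilon^2)$ in every $L^p$, by Eqs. (C1) and (C4). Hence

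$$\|\nu_t-1/y\|_p\le C_p\epsilon,\qquad\|\partial_yv_t-\epsilon\|_p\le C_p\epsilon^2. \tag{C5}$$

Differentiating $2\lambda=\mathbf E\log m_t$ now gives the second part of Eq. (17):

$$2\frac{d\lambda}{dy}=\mathbf E\big[\nu_tv_t\,\partial_v\log m(v_t,s_t)\big]=\epsilon^2\Big(\frac83\gamma^2y+\frac1{y^2}\Big)+O(\epsilon^3).$$

## Appendix D: Covariance of Independent Histories

For independent histories and $y,\hat y$ in the window, we prove

$$\|k_y(\boldsymbol s,\tilde{\boldsymbol s})\|_p\le C_p\epsilon^2,\qquad\|k_{\hat y}(\boldsymbol s,\tilde{\boldsymbol s})-k_y(\boldsymbol s,\tilde{\boldsymbol s})\|_4\le C\epsilon^2|\hat y-y|. \tag{D1}$$

Here the subscript indicates the gain. By Fatou's lemma, it suffices to run Eq. (9) from $\rho_{-T}=0$, with the stationary variances, and prove bounds uniform in $T$. Let $\mathbf E_t$ denote expectation given both input sequences before time $t$.

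**Moments.** Write $\rho_{t+1}=X+Y$, where $X$ collects the odd $j$ in Eq. (9) and $Y$ the even $j$. We have $\alpha_j(v,-c)=(-1)^{j+1}\alpha_j(v,c)$. Reversing $s_t$ therefore preserves $X$ and reverses $Y$. With $\zeta=\sum_{j\text{ even}}\alpha_{j,t}^2$, the Cauchy–Schwarz inequality gives

$$X^2\le(1-\zeta)\rho_t^2,\qquad Y^2\le\zeta\tilde\zeta,\qquad|X|+|Y|\le1.$$

The part of $f(\sqrt vZ+c)$ that is even in $Z$ is $\frac12[f(\sqrt vZ+c)-f(\sqrt vZ-c)]$, which is at most $|c|$ in absolute value. Thus $\zeta\le Cs_t^2/\epsilon$ and $\mathbf E_tY^{2r}\le C_r\epsilon^{4r}$. On the other hand, if $v_t\le2\bar v$ and $s\le|s_t|\le2s$, then $\zeta\ge\alpha_{0,t}^2\ge\kappa\epsilon^2$.

Expand $(X+Y)^{2r}$. The odd powers of $Y$ average to zero, and Eq. (C1) controls the event $v_t>2\bar v$. We obtain

$$\mathbf E\rho_{t+1}^{2r}\le(1-\kappa\epsilon^2)\mathbf E\rho_t^{2r}+C_r\epsilon^4\,\mathbf E\rho_t^{2r-2}+C_r\epsilon^{4r}.$$

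Induction on $r$ gives $\mathbf E\rho_t^{2r}\le C_r\epsilon^{2r}$. With Eq. (C1), this proves the first bound in Eq. (D1).

**Derivative.** Let a dot denote $\partial_y$. Differentiating Eq. (8) gives $\dot k_{t+1}=L_t\dot k_t+b_t$, where now

$$L_t=g^2\langle f'(a)f'(\tilde a)\rangle>0,$$

$$b_t=2\gamma\epsilon\langle f(a)f(\tilde a)\rangle+\tfrac12g^2\big(\dot v_t\langle f''(a)f(\tilde a)\rangle+\dot{\tilde v}_t\langle f(a)f''(\tilde a)\rangle\big).$$

The leading terms of $b_t$ cancel. To see this, write $f''=-2\gamma f+\psi$, where $\psi$ is odd and $|\psi'(a)|\le Ca^2$. Integrating with respect to the covariance from $0$ to $k_t$ gives

$$|\langle f(a)f(\tilde a)\rangle|\le|k_t|+|s_t\tilde s_t|,\qquad|\langle\psi(a)f(\tilde a)\rangle|\le C(v_t+s_t^2)(|k_t|+|s_t\tilde s_t|).$$

Hence

$$|b_t|\le C(|k_t|+|s_t\tilde s_t|)\Big(|2\epsilon-g^2(\dot v_t+\dot{\tilde v}_t)|+(v_t+s_t^2)|\dot v_t|+(\tilde v_t+\tilde s_t^2)|\dot{\tilde v}_t|\Big).$$

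By Eq. (C5) and the moment bound just proved, $\|b_t\|_4\le C\epsilon^4$.

Next, apply Mehler's formula to $f'$, bound $|\rho_t|^j$ by $|\rho_t|$ for $j\ge1$, and use Eq. (C3):

$$L_t\le(1-|\rho_t|)\,g^2\langle f'(a)\rangle\langle f'(\tilde a)\rangle+|\rho_t|\sqrt{\chi_t\tilde\chi_t}\le1-\kappa\epsilon^2+C\epsilon^2|\rho_t|. \tag{D2}$$

If $v_t>2\bar v$, then $\chi_t\le g^2P(2\bar v,0)\le1-\kappa\epsilon$. In that case we have the stronger bound $L_t\le\sqrt{\chi_t\tilde\chi_t}\le1-\kappa\epsilon$.

Equation (D2) allows expansion when $|\rho_t|$ is large. We compensate with the weight $\omega(\rho)=e^{M\rho^2}$. The symmetry of $Y$, Taylor's formula and the bounds on $\zeta$ give, for $M\epsilon^2\le1$,

$$\mathbf E_t\,\omega(\rho_{t+1})\le\omega(\rho_t)\big(1-\kappa M\epsilon^2\rho_t^2\,\mathbf 1\{v_t\le2\bar v\}+C_M\epsilon^4\big),$$

where $\kappa$ does not depend on $M$. Choose $M$ so large that $4C|\rho|-\kappa M\rho^2\le2\kappa$ for all $\rho$, with $C$ from Eq. (D2). Then, for small $\epsilon$ and in either range of $v_t$,

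$$\mathbf E_t[L_t^4\,\omega(\rho_{t+1})]\le(1-\kappa\epsilon^2)\,\omega(\rho_t).$$

Iterate this inequality and use $1\le\omega\le e^M$. Since $b_{-n}$ depends only on the inputs before time $-n+1$,

$$\|\dot k_0\|_4\le\sum_{n=1}^T\|b_{-n}L_{-n+1}\cdots L_{-1}\|_4\le C\epsilon^4\sum_{n\ge0}(1-\kappa\epsilon^2)^{n/4}\le C\epsilon^2.$$

Integration in $y$ gives the second bound in Eq. (D1).

## Appendix E: Derivation of Eq. (19)

**Interpolation.** We use Gaussian interpolation, as in the theory of spin glasses [23]. Fix $y<\hat y$, and build $\mu_y$ and $\mu_{\hat y}$ from independent Gaussian families, jointly denoted by $\xi$. For $0\le\eta\le1$, put

$$\mu=\sqrt{1-\eta}\,\mu_y+\sqrt\eta\,\mu_{\hat y}.$$

Interpolate $D$, $v_0$ and $k$ linearly in $\eta$. Let $w$ be the linear interpolation of $\bar v$, so that $\kappa\epsilon\le w\le C\epsilon$. Define

$$\psi_{\boldsymbol s}(a)=\varphi_{s^2+D(\boldsymbol s)}(a-\mu(\boldsymbol s)),\qquad p=\mathbf E_{\boldsymbol s}\psi_{\boldsymbol s},\qquad H_\eta=-\mathbf E_\xi\int p\log p\,da.$$

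For a function $R$ of two independent histories, put

$$B_R(a)=\mathbf E_{\boldsymbol s,\tilde{\boldsymbol s}}\big[R(\boldsymbol s,\tilde{\boldsymbol s})\,\psi_{\boldsymbol s}'(a)\,\psi_{\tilde{\boldsymbol s}}'(a)\big].$$

Since $|\psi_{\boldsymbol s}'|\le Cs^{-5/4}\psi_{\boldsymbol s}^{3/4}$, Hölder's inequality gives

$$|B_R|/p\le Cs^{-5/2}\|R\|_4\sqrt p. \tag{E1}$$

Let $\Delta$ denote the change from $y$ to $\hat y$. Gaussian integration by parts, the heat equation, and the identity $k(\boldsymbol s,\boldsymbol s)+D=v_0$ give

$$\frac{dH_\eta}{d\eta}=-\frac12\mathbf E_\xi\int\Big((1+\log p)\,\mathbf E_{\boldsymbol s}[\Delta v_0\,\psi_{\boldsymbol s}'']+\frac{B_{\Delta k}}p\Big)da.$$

Both terms are bounded by $C_s\sqrt p$, and $\mathbf E_\xi p$ has Gaussian tails. This justifies the differentiation, and also the passage from finitely many trees to all trees. Integrating the first term by parts in $a$, we obtain

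$$\frac{dH_\eta}{d\eta}=\frac12\mathbf E_\xi\int\frac{B_R}p\,da,\qquad R=\Delta v_0(\boldsymbol s)-\Delta k(\boldsymbol s,\tilde{\boldsymbol s}). \tag{E2}$$

We prove below that, for every $R\in L^4$,

$$\mathbf E_\xi\int\frac{|B_R|}p\,da\le\frac C\epsilon\|R\|_4. \tag{E3}$$

By Eqs. (C5) and (D1), the function in Eq. (E2) is $R=(\hat y-y)(\epsilon+R_1)$ with $\|R_1\|_4\le C\epsilon^2$. Since $B_1=p'^2$, Eq. (E3) gives

$$\frac{dH_\eta}{d\eta}=\frac{\hat y-y}2\Big(\epsilon\,\mathbf E_\xi\int\frac{p'^2}p\,da+O(\epsilon)\Big).$$

The expected integral is at most $C/\epsilon$ by Eq. (E3). By the Cramér–Rao and Jensen inequalities, it is at least $1/(s^2+\mathbf Ev_0)\ge\kappa/\epsilon$. Integration in $\eta$ gives the first part of Eq. (19).

**Tails.** To prove Eq. (E3), let

$$\mathcal C=\{a:a^2\le40\,w\log(1/\epsilon)\}.$$

We have $\mathbf E_\xi p=\mathbf E_{\boldsymbol s}\varphi_{s^2+v_0}$. The variance $s^2+v_0$ lies in $[w,3]$ and exceeds $2w$ with probability $O(\epsilon^\infty)$. Hence

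$$\mathbf E_\xi p(a)\le C\epsilon^{-1/2}e^{-a^2/4w}+O(\epsilon^\infty)e^{-a^2/6}. \tag{E4}$$

The integral of $\mathbf E_\xi\sqrt p$ outside $\mathcal C$ is therefore $O(\epsilon^5)$. Since $s^{-5/2}=\epsilon^{-15/4}$, Eq. (E1) shows that this region contributes at most $C\|R\|_4$ to Eq. (E3).

**Concentration of the density.** For finitely many independent histories,

$$\mathbf E_\xi\prod_\nu\psi_{\boldsymbol s^\nu}(a_\nu)=\varphi_Q(a_1,a_2,\dots). \tag{E5}$$

The matrix $Q$ has diagonal entries $s^2+v_0(\boldsymbol s^\nu)$ and off-diagonal entries $k(\boldsymbol s^\nu,\boldsymbol s^{\nu'})$. Its eigenvalues are at least $s^2$.

Write $Q=w(\mathrm{Id}+\mathcal E)$, and call the histories *good* if $\|\mathcal E\|_{\rm op}\le\epsilon^{1/2}$. By Eqs. (C1) and (D1), they are good with probability $1-O(\epsilon^\infty)$. The function $\varphi_Q$, its derivatives, and $1/\varphi_w$ on $\mathcal C$ are all bounded by fixed powers of $1/\epsilon$. The remaining histories therefore contribute negligibly in the two estimates that follow.

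Take $2r$ histories and $a\in\mathcal C$. For $S\subset\{1,\dots,2r\}$, let $\mathcal E_S$ be $\mathcal E$ with the rows and columns outside $S$ set to zero. By Eq. (E5),

$$\mathbf E_\xi\prod_{\nu=1}^{2r}\Big(\frac{\psi_{\boldsymbol s^\nu}(a)}{\varphi_w(a)}-1\Big)=F(1),$$

where

$$F(z)=\sum_S(-1)^{|S|}\det(\mathrm{Id}+z\mathcal E_S)^{-1/2}\exp\Big(\frac{a^2}{2w}\mathbf 1^{\mathsf T}\big[\mathrm{Id}-(\mathrm{Id}+z\mathcal E_S)^{-1}\big]\mathbf 1\Big)$$

and $\mathbf 1$ is the vector of ones.

Apart from the sign, the coefficient of $z^j$ in each summand is one fixed homogeneous polynomial of degree $j$, evaluated at $\mathcal E_S$. If $j<r$, each of its monomials misses at least one of the $2r$ indices and cancels in the alternating sum. Thus $F$ vanishes to order at least $r$ at zero.

For good histories, $F$ is holomorphic and bounded by $C_r$ on $|z|\le\epsilon^{-1/4}$. The Schwarz lemma gives $|F(1)|\le C_r\epsilon^{r/4}$. Averaging over the histories, we find

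$$\mathbf E_\xi\big(p(a)/\varphi_w(a)-1\big)^{2r}\le C_r\epsilon^{r/4}\qquad(a\in\mathcal C). \tag{E6}$$

In particular, $\Pr(p(a)<\varphi_w(a)/2)=O(\epsilon^\infty)$ uniformly on $\mathcal C$. By Eq. (E1), this event contributes $O(\epsilon^\infty)\|R\|_4$ to Eq. (E3).

**The main contribution.** Differentiating Eq. (E5) for four histories gives

$$\mathbf E_\xi B_R(a)^2=\mathbf E\big[R(\boldsymbol s^1,\boldsymbol s^2)R(\boldsymbol s^3,\boldsymbol s^4)\,\partial_1\partial_2\partial_3\partial_4\varphi_Q(a,a,a,a)\big].$$

For good histories and $a\in\mathcal C$, the derivative is at most $Cw^{-2}(1+a^2/w)^2\varphi_w(a)^4$ in absolute value. The other histories contribute $O(\epsilon^\infty)\|R\|_2^2$ by the Cauchy–Schwarz inequality. Therefore

$$\mathbf E_\xi\Big[\frac{|B_R|}p\,\mathbf 1\{p\ge\varphi_w/2\}\Big]\le\frac Cw\|R\|_4\Big(1+\frac{a^2}w\Big)\varphi_w(a).$$

Integration over $\mathcal C$ completes the proof of Eq. (E3).

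**Value of the entropy.** By Eq. (C1),

$$H_\eta=\tfrac12\log(2\pi ew)+O(\epsilon)-\mathbf E_\xi\int p\log(p/\varphi_w)\,da.$$

The last integral is nonnegative. On $\mathcal C$, its integrand is at most $p(p/\varphi_w-1)$, whose expected integral is $o(1)$ by Eq. (E6). Outside $\mathcal C$, the integrand is at most $p\,[\log(1/s)+a^2/2w]$, whose expected integral is $o(1)$ by Eq. (E4). Taking $\eta=0$ or $1$ gives the second part of Eq. (19).

## Appendix F: Derivation of Eq. (20)

In this appendix, $C$ and $\kappa$ do not depend on $y_1$ or $y_2$. We fix these two constants first and then take $\epsilon$ small.

**Small gains.** Let $y\le y_1$. Equation (A3), applied with the gain corresponding to $y_1$, gives $\|v_t\|_2\le(1+o(1))y_1\epsilon$. The bound on $I$ follows from Eq. (15).

By Eq. (A1),

$$m(v,c)\le m(v,0)\,\frac{V(v,0)}{V(v,c)}.$$

We have $\log m(v,0)\le Cv^2$ for $v\le2$, and the ratio is always at most one. Consider the event that $v_t\le2y_1\epsilon$ and $s\le|s_t|\le2s$, which has probability at least $\kappa$. On this event $V(v_t,s_t)\ge V(v_t,0)+s^2/2$ and $V(v_t,0)\le2y_1\epsilon$. Hence

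$$2\lambda\le Cy_1^2\epsilon^2-\kappa\epsilon^2/y_1.$$

This is negative once $y_1$ is chosen small enough.

**Large gains.** For the moment let $s$ be arbitrary, and assume only that $g>1$ and $\bar v\ge s^2$. Put $\ell=\min(\bar v,1)$ and $b=\sum_{j\ge2}\alpha_j^2$. Since $1-(1-d)^j\ge d+d(1-d)$ for $j\ge2$,

$$\Phi(d)/d\ge(1-\alpha_0^2)\big(1+b(1-d)\big).$$

We bound the two factors. By Eq. (A1), $|\langle f(a)\rangle|\le|c|\langle f'(\sqrt vZ)\rangle$, and so

$$\frac{\alpha_0^2}{1-\alpha_0^2}\le\frac{\alpha_0^2}{\alpha_1^2}=\frac{\langle f(a)\rangle^2}{v\langle f'(a)\rangle^2}\le\frac{c^2}ve^{c^2/v}.$$

It follows that $\log(1-\alpha_0^2)\ge-2c^2/v$.

Next, $b\ge\kappa\min(v,1)^2$ whenever $c^2\le v$. For $v$ below a small constant $v_f$, this follows from the formula for $\alpha_3^2$ and $V\le2v$. For $v\ge v_f$, it follows from compactness. Indeed, $b$ is a positive continuous function of $(v,c/\sqrt v)\in[v_f,\infty]\times[-1,1]$, with $f(a)$ replaced by $\mathrm{sign}(Z+c/\sqrt v)$ at $v=\infty$.

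Combining these bounds with $v_t\ge\bar v$, we obtain

$$\log\frac{\Phi_t(d)}d\ge\kappa\ell^2(1-d)\,\mathbf 1\{s_t^2\le\bar v\}-\frac{2s_t^2}{\bar v}. \tag{F1}$$

Letting $d\to0$ and averaging gives

$$2\lambda\ge\kappa\ell^2-2s^2/\bar v. \tag{F2}$$

Now let $s$ be small and $y\ge y_2$. Then $\ell\ge y_2\epsilon/2$, so $s^2/(\bar v\ell^2)\le8/y_2^3$. For large $y_2$, Eq. (F2) gives $\lambda>0$, and hence $d_t>0$.

Put $d=d_t$ in Eq. (F1), and recall that $d_t$ is independent of $s_t$. Equation (7) gives $\mathbf E(1-d_t)\le Cs^2/(\bar v\ell^2)$. Thus

$$q:=\Pr(d_0<\tfrac12)\le\frac{Cs^2}{\bar v\ell^2}.$$

Since $g^2=\bar v/V(\bar v,0)\le C\bar v/\ell$, Eq. (A3) gives $s^2+\mathbf Ev_0\le2\bar v$. We also have $D\ge\bar v/2$ whenever $d_0\ge\frac12$. By Eq. (15),

$$2I\le\log4+q\log(\bar v/s^2).$$

If $\bar v\ge1$, the last term is at most $C(s^2/\bar v)\log(\bar v/s^2)\le C$. If $\bar v\le1$, it is at most $Cy_2^{-3}\log(1/\epsilon)$, which is below $\log(1/\epsilon)$ for large $y_2$. This proves Eq. (20).

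**Existence of an edge for every $s$.** Equation (F2) gives $\lambda>0$ for all sufficiently large $g$. Since $\log\chi_t$ is continuous in $g$ and locally bounded above, $\lambda$ is upper semicontinuous. As $\lambda(1)<0$, it is negative just above $g=1$. On $g>1$ it is continuous, by Eq. (A1), the bound $v_t\ge\bar v$, and dominated convergence. Hence it has a zero.
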